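\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sU}{\mathscr U}
\newcommand{\sP}{\mathsf P}
\newcommand{\oa}{\mathsf a}
\newcommand{\ob}{\mathsf b}
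\newcommand{\oerr}{\mathsf e}
\newcommand{\h}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{Sharp algebraic turnpike rates for linear-quadratic mean field control problems under mean field stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear-quadratic mean field control problems with positive definite weights have an exponential turnpike when the mean and the fluctuation of the state can be stabilized separately. We determine the worst-case rates when the homogeneous system is only stabilizable from deterministic initial states. Let $d\ge1$ be the codimension of the stabilizable subspace of the fluctuation system, and let $\gamma=2^{1-d}$. Either the optimal cost on $[0,T]$ grows at least like $T^{1+\gamma}$, or the ergodic problem has a unique optimal control. In the second case, the expectations of the finite-horizon and ergodic optimal pairs differ at time $t$ by $O((1+T-t)^{-\gamma})$. The regret of the ergodic control and the time-integrated mean-square distance between the pairs are $O(T^{1-\gamma})$ for $d\ge2$ and $O(\log T)$ for $d=1$. An explicit example attains these three rates for every $d$, and in it no horizon-independent control has asymptotically smaller regret. The upper bounds come from a sharp convergence rate for the inverse of the Riccati solution, which requires no stabilizability.
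\end{abstract}

\section{Introduction}

\subsection{The problem on a finite horizon}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F$. We write $\sU[0,T]$ for the space of $\R^m$-valued, progressively measurable, square-integrable processes on $[0,T]$, and $\sU_{loc}$ for the processes on $[0,\infty)$ that belong to every $\sU[0,T]$. The state equation in $\R^n$ is
\begin{equation}\label{eq:state}
\begin{aligned}
dX&=\{AX+\bar A\E[X]+Bu+\bar B\E[u]+b\}dt\\
&\quad+\{CX+\bar C\E[X]+Du+\bar D\E[u]+\sigma\}dW,\qquad X(0)=x\in\R^n,
\end{aligned}
\end{equation}
with constant coefficients. Set $\h A=A+\bar A$, and define $\h B,\h C,\h D$ in the same way. For $w=(y,z)\in\R^{n+m}$, let
\[
F_0w=y,\qquad F_1w=Ay+Bz,\qquad F_2w=Cy+Dz.
\]
In terms of the means $\mu=\E[X]$, $v=\E[u]$ and the fluctuation $w=(Y,Z)=(X-\mu,u-v)$, equation \eqref{eq:state} reads
\begin{equation}\label{eq:split}
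\dot\mu=\h A\mu+\h Bv+b,\qquad dY=F_1w\,dt+(F_2w+g)dW,\qquad g:=\h C\mu+\h Dv+\sigma,
\end{equation}
with $\mu(0)=x$ and $Y(0)=0$. As in \cite[Section 2.1]{BJ}, we write the quadratic mean field cost in the centered form
\[
J_T(x;u)=\E\int_0^T\big\{\lan Mw,w\ran+\ell(\mu,v)\big\}dt,
\]
where $\ell(x,v)=\lan\h M(x,v),(x,v)\ran+2\lan\h q,x\ran+2\lan\h r,v\ran$ and
\[
M=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix},\qquad
\h M=\begin{pmatrix}\h Q&\h S^\top\\\h S&\h R\end{pmatrix}.
\]
The following hypothesis is in force throughout.

\medskip
{\bf(H1)} \textit{The symmetric matrices $M$ and $\h M$ are positive definite.}

\medskip
{\bf Problem (MFLQ)$^T$.} Given $x$, minimize $J_T(x;\cdot)$ over $\sU[0,T]$.

\medskip
This problem has a unique optimal pair $(X_T,u_T)$; see \cite{Yong} and \cite[Lemma 2.2]{BJ}. Its value is denoted by $V_T(x)$.

\subsection{The ergodic problem}

The long-horizon counterpart studied by Bayraktar and Jian \cite{BJ} has two objectives.

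\medskip
{\bf Problem (EC).} Given $x$, find a control attaining both of the infima
\[
c=\inf_{u\in\sU_{loc}}\limsup_{T\to\infty}\frac1TJ_T(x;u),\qquad
U(x)=\inf_{u\in\sU_{loc}}\limsup_{T\to\infty}\big(J_T(x;u)-cT\big),
\]
which are required to be finite.

\medskip
In \cite{BJ} the controls are also subject to a moment condition and to convergence of the laws. We do not need these restrictions. An optimal pair is denoted by $(\bar X,\bar u)$, and $J_T(x;\bar u)-V_T(x)$ is called its \emph{regret}.

\subsection{Turnpike properties and stabilizability}

Exponential turnpike estimates for linear-quadratic (LQ) problems were proved in \cite{PZ} for deterministic systems, in \cite{SWY,JJSY} for stochastic systems, and in \cite{SY24,BJ} for mean field systems. Extensions to common noise and to graphon interactions appear in \cite{BJ2,BCJ}. The hypothesis used in \cite{SY24,BJ} involves the \emph{fluctuation system}
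\begin{equation}\label{eq:fluct}
dY=F_1w\,dt+F_2w\,dW,\qquad w=(Y,Z),\qquad Y(0)=y\in\R^n,
\end{equation}
in which the control $Z$ need not be centered.

\medskip
{\bf(H2)} \textit{The pair $(\h A,\h B)$ is stabilizable, and some feedback $Z=\Theta Y$ makes \eqref{eq:fluct} exponentially stable in mean square.}

\medskip
Under (H1)--(H2), Theorem 4.2 and Lemma 4.4 of \cite{BJ} provide $K,\lambda>0$, independent of $T$, with
\begin{equation}\label{eq:BJ}
\begin{gathered}
\E\big[|X_T(t)-\bar X(t)|^2+|u_T(t)-\bar u(t)|^2\big]\le K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),\\
J_T(x;\bar u)-V_T(x)\le K.
\end{gathered}
\end{equation}
There, (H2) is introduced as a sufficient condition for the following property, called MF-$L^2$-stabilizability \cite[Definition 3.1]{BJ}.

\medskip
{\bf(H2$'$)} \textit{There are matrices $\Theta,\bar\Theta$ such that, for $b=\sigma=0$ and every $x\in\R^n$, the feedback $u=\Theta(X-\E[X])+\bar\Theta\E[X]$ gives $\E\int_0^\infty(|X|^2+|u|^2)dt<\infty$.}

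\medskip
Condition (H2$'$) is strictly weaker than (H2). The fluctuation starts from zero, so its unstable directions do no harm as long as $g$ never excites them. This effect appears in the work of Huang, Li and Yong \cite{HLY}, and Sun, Yuan and Zuo \cite{SYZ} have recently characterized (H2$'$). We ask how much of \eqref{eq:BJ} holds under (H2$'$).

To measure the failure of (H2), put $\|w\|_\tau^2=\E\int_0^\tau\lan Mw,w\ran dt$. The minimum of $\|w\|_\tau^2$ subject to \eqref{eq:fluct} is $\lan P(\tau)y,y\ran$, where
\begin{equation}\label{eq:Ric}
\dot P=PA+A^\top P+C^\top PC+Q-\cS(P)^\top\cR(P)^{-1}\cS(P),\qquad P(0)=0,
\end{equation}
with $\cS(P)=B^\top P+D^\top PC+S$ and $\cR(P)=R+D^\top PD$; see \cite{SY20}. The matrix $P(\tau)$ is nondecreasing in $\tau$ and positive definite for $\tau>0$. Define
\[
\cV=\Big\{y\in\R^n:\sup_\tau\lan P(\tau)y,y\ran<\infty\Big\},\qquad d=n-\dim\cV.
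\]
The subspace of stabilizable states is studied in \cite{MSS}. It is shown there that $(I+P(\tau))^{-1}$ converges, that the limit determines this subspace, and that open-loop and closed-loop stabilizability from a given state are equivalent. Condition (H2) amounts to (H2$'$) together with $d=0$. \emph{We assume from now on that $d\ge1$}, and set
\[
\gamma=2^{1-d},\qquad \varrho(T)=\int_0^T\frac{dt}{(1+t)^\gamma}\sim
\begin{cases}\log T,&d=1,\\ T^{1-\gamma}/(1-\gamma),&d\ge2.\end{cases}
\]

\subsection{Main results and outline}

Our first result is a lower bound. For each $d\ge1$, Theorem \ref{t:example} gives a problem with $n=m=d$ that satisfies (H1) and (H2$'$), has a constant ergodic optimal control, and obeys
\[
J_T(x;\bar u)-V_T(x)\sim\varrho(T),\qquad
\E\big[|X_T(T/2)-\bar X(T/2)|^2\big]\sim(2^\gamma-1)T^{-\gamma}.
\]
Thus both estimates in \eqref{eq:BJ} fail, and the exponent that remains is halved by each further dimension. For $n=5$ the regret is already of order $T^{15/16}$. No other horizon-independent control or reference process gives a better order.

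Our second result is that no problem satisfying (H1) and (H2$'$) with finite ergodic cost has regret of larger order. The ergodic cost turns out to be finite exactly under the following condition.

\medskip
{\bf(H3)} \textit{The vector $\sigma$ belongs to $\cW:=\cV+\range\h D$.}

\medskip
Assume (H1) and (H2$'$). If (H3) fails, then $V_T(x)$ grows at least like $T^{1+\gamma}$. If (H3) holds, then Problem (EC) is uniquely solvable, the regret and the time integral of the mean-square distance in \eqref{eq:BJ} are $O(\varrho(T))$, and the expectations of the two optimal pairs differ at time $t$ by $O((1+T-t)^{-\gamma})$. These statements are Theorems \ref{t:ergodic} and \ref{t:turnpike}, and each of their rates is attained. The general mean-square upper bound is integrated in time; we do not prove a version of it at every $t$.

The main tool is Theorem \ref{t:inverse}: under (H1) alone, $P(\tau)^{-1}$ converges at the rate $\tau^{-\gamma}$. This quantifies the convergence in \cite{MSS}, and we are not aware of an earlier general rate in the presence of multiplicative noise. Without such noise, the cost of a non-stabilizable state grows at least linearly; compare the discrete-time estimates in \cite{RQM}.

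Several ingredients are borrowed. The repeated separation in Lemma \ref{l:form} is a form of facial reduction \cite{BW}. Exponents of the form $2^{-k}$ are familiar from Sturm's error bounds for linear matrix inequalities \cite{Sturm}. The chain of square roots in our example parallels the one for survival probabilities of decomposable critical branching processes \cite{FN}. The new step is Lemma \ref{l:gram}, which shows that each state dimension costs at most one square root, whatever the number of controls.

Section \ref{s:riccati} treats the Riccati equation. Section \ref{s:ergodic} proves the convergence of the coefficients and solves Problem (EC). The turnpike estimates are in Section \ref{s:turnpike}, and the example is in Section \ref{s:example}. The letters $K,\lambda$ denote positive constants that may change between occurrences and never depend on $t,\tau,T$. Matrices carry the Frobenius norm, and $\dagger$ denotes the Moore--Penrose inverse.

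\section{The Riccati equation without stabilizability}\label{s:riccati}

\subsection{An inequality for Gram matrices}

Let $\cH$ be a real Hilbert space. For $\alpha\in\cH^k$, let $[\alpha]$ be the Gram matrix of its components, so that $\|\alpha\|^2=\tr[\alpha]$. Matrices act on $\alpha$ from the left, operators on $\cH$ act componentwise, and the two actions commute. Sums over $i$ always run over $\{1,2\}$.

A pair $(L_1,L_2)$ of real square matrices is \emph{irreducible} if it has no common invariant subspace other than zero and the whole space. The transposed pair is then irreducible too. We use the following Perron--Frobenius facts; compare \cite{EH}. The map $H\mapsto\sum_iL_iHL_i^\top$ preserves the positive semidefinite cone, so it has an eigenvector in that cone. The range of any such eigenvector is invariant under both $L_i$. For an irreducible pair, every such eigenvector is therefore positive definite. If $\sum_iL_iL_i^\top\le I$, its eigenvalue lies in $[0,1]$. These statements also hold for $H\mapsto\sum_iL_i^\top HL_i$, the last one by taking traces.

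\begin{definition}
\textit{A pair $(L_1,L_2)$ is triangular of length $r$ if both matrices are block lower triangular for the same partition into $r$ blocks, each diagonal pair $(L_1^{(jj)},L_2^{(jj)})$ is irreducible, and $\sum_iL_i^{(jj)}(L_i^{(jj)})^\top=\rho_jI$ with $\rho_j\in[0,1]$.}
\end{definition}

\begin{lemma}\label{l:gram}
Let $(L_1,L_2)$ be a triangular pair of $k\times k$ matrices of length $r$. Let $\eta>0$ and $\eta_j=\eta^{2^{-j}}$. Suppose that $\alpha,\beta_1,\beta_2\in\cH^k$ satisfy
\[
\|\alpha\|\le1,\qquad N:=[\alpha]-[\beta_1]-[\beta_2]\ge0,
\]
and that the blocks of $e:=\alpha-L_1\beta_1-L_2\beta_2$ satisfy $\|e^{(j)}\|\le\eta_{j-1}$ for $1\le j\le r$. Then
\[
\tr N\le K\eta_r^2=K\eta^{2^{1-r}},
\]
where $K$ depends only on $(L_1,L_2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the first block.} Put $s=\|\alpha^{(1)}\|$ and $s_1^2=\sum_i\|\beta_i^{(1)}\|^2$. Then
\begin{equation}\label{eq:ss}
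s_1\le s\le\sqrt{\rho_1}\,s_1+\|e^{(1)}\|.
\end{equation}
Using only $N\ge0$ and $\rho_1\le1$, we obtain
\begin{equation}\label{eq:first}
\tr N^{(11)}=s^2-s_1^2\le2\|\alpha^{(1)}\|\,\|e^{(1)}\|.
\end{equation}
This proves the case $r=1$.

Let $r\ge2$, and argue by induction. Since $\tr N\le1$, we may assume that $\eta$ is small. The superscript $+$ stands for the blocks $2,\dots,r$ together. The induction hypothesis, with a fixed multiple of $\eta_1$ in place of $\eta$, gives the bound $K\eta_r^2$ for any triple on these blocks whose error in block $j$ is at most $K\eta_{j-1}$.

If $s\le\eta_1$, then $(\alpha^{(+)},\beta_1^{(+)},\beta_2^{(+)})$ is such a triple, and \eqref{eq:first} completes the proof. Assume therefore that $s>\eta_1$. For small $\eta$, \eqref{eq:ss} then forces $\rho_1=1$.

\emph{Step 2: the Gram matrix of the first block.} Write $L_i'=L_i^{(11)}$, $L_i''=L_i^{(22)}$, and
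\[
z_i=\beta_i^{(1)}-L_i'^\top\alpha^{(1)},\qquad\varepsilon=\sqrt{s\eta}.
\]
Since $\sum_iL_i'L_i'^\top=I$, we have
\begin{equation}\label{eq:z}
\sum_iL_i'z_i=-e^{(1)},\qquad
\sum_i\|z_i\|^2=s_1^2-s^2+2\lan e^{(1)},\alpha^{(1)}\ran\le2\varepsilon^2.
\end{equation}
The inequalities $\eta_1<s\le1$ give
\begin{equation}\label{eq:sizes}
\varepsilon\le\eta_1,\qquad\eta/s\le\eta_1,\qquad\varepsilon/s\le\eta_2.
\end{equation}
The matrix $G=s^{-2}[\alpha^{(1)}]$ is positive semidefinite with trace one. By \eqref{eq:first}--\eqref{eq:sizes},
$\|G-\sum_iL_i'^\top GL_i'\|\le K\eta_2$.
Every positive semidefinite fixed point of trace one is positive definite. By compactness, for small $\eta$,
\begin{equation}\label{eq:cond}
[\alpha^{(1)}]\ge K^{-1}s^2I.
\end{equation}

\emph{Step 3: elimination of the first block.} Let $\sP$ be the orthogonal projection of $\cH$ onto the span of the components of $\alpha^{(1)}$, and let $\sP^\perp=I-\sP$. By \eqref{eq:cond}, $\sP\alpha^{(+)}=\Lambda\alpha^{(1)}$ for a matrix with $\|\Lambda\|\le K/s$. Define
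\[
\wt\alpha=\sP^\perp\alpha^{(+)},\qquad
\wt\beta_i=\sP^\perp\big(\beta_i^{(+)}-\Lambda\beta_i^{(1)}\big),\qquad
h_i=\sP\big(\beta_i^{(+)}-\Lambda\beta_i^{(1)}\big).
\]
Then $\|\wt\alpha\|\le1$ and, with the block row $J=(-\Lambda,\ I)$,
\begin{equation}\label{eq:Ntilde}
\wt N:=[\wt\alpha]-\sum_i[\wt\beta_i]=JNJ^\top+\sum_i[h_i]\ge0.
\end{equation}
Because $\sP^\perp\beta_i^{(1)}=\sP^\perp z_i$, the new error is
\[
\wt e:=\wt\alpha-\sum_iL_i^{(++)}\wt\beta_i
=\sP^\perp\Big(e^{(+)}+\sum_i\big(L_i^{(++)}\Lambda+L_i^{(+1)}\big)z_i\Big).
\]
Thus $\|\wt e^{(j)}\|\le\eta_{j-1}+K\eta_2\le K\eta_{j-1}$ for $j\ge3$. The second block needs the better bound $K\eta_1$.

\emph{Step 4: cancellation in the second block.} Let $\Lambda_2$ consist of the rows of $\Lambda$ in block $2$, and put $\omega=\sum_i\|L_i''\Lambda_2-\Lambda_2L_i'\|$. By \eqref{eq:z},
\[
\sum_iL_i''\Lambda_2z_i=\sum_i(L_i''\Lambda_2-\Lambda_2L_i')z_i-\Lambda_2e^{(1)}.
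\]
Triangularity and \eqref{eq:sizes} now give
\begin{equation}\label{eq:e2}
\|\wt e^{(2)}\|\le K(\eta_1+\varepsilon\omega).
\end{equation}
We claim that
\begin{equation}\label{eq:omega}
\omega\le K\Big\|\Lambda_2-\sum_iL_i''\Lambda_2L_i'^\top\Big\|.
\end{equation}
Both sides are seminorms on a finite-dimensional space of matrices, so it suffices to compare their kernels. We use a standard argument for fixed points of completely positive maps; compare \cite{BJKW}. Choose $H>0$ with $\sum_iL_i''^\top HL_i''\le H$. If $E=\sum_iL_i''EL_i'^\top$, then expanding the squares yields
\[
\sum_i\big\|H^{1/2}(L_i''E-EL_i')\big\|^2\le(1-2+1)\tr(E^\top HE)=0.
\]
This proves \eqref{eq:omega}.

Next, apply $\sP$ to the second block of $\alpha=\sum_iL_i\beta_i+e$. The result is
\[
\Big(\Lambda_2-\sum_iL_i''\Lambda_2L_i'^\top\Big)\alpha^{(1)}
=\sum_iL_i''\big(h_i^{(2)}+\Lambda_2\sP z_i\big)
+\sP\Big(e^{(2)}+\sum_iL_i^{(21)}\beta_i^{(1)}\Big).
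\]
Let $\nu^2=\tr\wt N^{(22)}$, so that $\|h_i^{(2)}\|\le\nu$ by \eqref{eq:Ntilde}. From \eqref{eq:cond} and \eqref{eq:omega} we get $s\omega\le K(\nu+\eta_2+s)$. Hence \eqref{eq:e2} becomes
\[
\|\wt e^{(2)}\|\le K(\eta_1+\eta_2\nu).
\]
On the other hand, \eqref{eq:first} for the new triple gives $\nu^2\le2\|\wt e^{(2)}\|$. Since $\eta_1=\eta_2^2$, these two inequalities imply $\nu\le K\eta_2$, and then $\|\wt e^{(2)}\|\le K\eta_1$.

\emph{Step 5: conclusion.} The induction hypothesis gives $\tr\wt N\le K\eta_r^2$. By \eqref{eq:Ntilde} and the triangle inequality for the rows of $N^{1/2}$,
\[
\big(\tr N^{(++)}\big)^{1/2}\le\big(\tr JNJ^\top\big)^{1/2}+\|\Lambda\|\big(\tr N^{(11)}\big)^{1/2}
\le K(\eta_r+\varepsilon/s)\le K\eta_r.
\]
Together with \eqref{eq:first}, this finishes the induction.
\end{proof}

Since $r\le k$, rescaling gives the form of the lemma that we shall use:
\begin{equation}\label{eq:gram}
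N\ge0,\quad\|\alpha\|\le\delta,\quad\|e\|\le\eta\delta,\quad0<\eta\le1
\qquad\Longrightarrow\qquad\tr N\le K\eta^{2^{1-k}}\delta^2.
\end{equation}

\subsection{A triangular form of the fluctuation system}

From now on, $\cH=L^2_{\mathbb F}(0,\infty;\R)$. For an It\^o process $\xi\in\cH^k$ with $d\xi=\xi_1dt+\xi_2dW$ and $\xi_1,\xi_2\in\cH^k$, define
\[
\oa\xi=\frac{\xi-\xi_1}{\sqrt2},\qquad\ob_1\xi=\frac{\xi+\xi_1}{\sqrt2},\qquad\ob_2\xi=\xi_2.
\]
As $\E|\xi(T)|^2\to0$ along a sequence, It\^o's formula gives
\begin{equation}\label{eq:ito}
[1_{[t,\infty)}\oa\xi]-\sum_i[1_{[t,\infty)}\ob_i\xi]=\E[\xi(t)\xi(t)^\top],\qquad t\ge0.
\end{equation}
For a subspace $\cE\subset\R^n$, let
$\cK(\cE)=\{w\in\R^{n+m}:F_0w,F_1w,F_2w\in\cE\}$.

\begin{lemma}\label{l:form}
Let {\rm(H1)} hold and $d\ge1$.

{\rm(i)} There is a matrix $\Theta_0$ with $(y,\Theta_0y)\in\cK(\cV)$ for all $y\in\cV$, such that the feedback $Z=\Theta_0Y$ makes \eqref{eq:fluct} exponentially stable in mean square on $\cV$.

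{\rm(ii)} There are a linear surjection $\pi:\R^n\to\R^d$ with kernel $\cV$ and a triangular pair $(L_1,L_2)$ such that
\begin{equation}\label{eq:form}
\pi(F_0-F_1)=L_1\pi(F_0+F_1)+\sqrt2\,L_2\pi F_2.
\end{equation}

{\rm(iii)} For $\tau\ge1$, every solution of \eqref{eq:fluct} on $[0,\tau]$ satisfies
\[
|\pi y|^2\le K\tau^{-\gamma}\delta_\tau(w)^2,\qquad\text{where }
\delta_\tau(w)^2:=\sum_{l=0}^2\E\int_0^\tau|\pi F_lw|^2dt.
\]
In particular, $\lan P(\tau)y,y\ran\ge K^{-1}\tau^\gamma|\pi y|^2$.
\end{lemma}

\begin{proof}
Let $\cL(\Sigma)=F_0\Sigma F_1^\top+F_1\Sigma F_0^\top+F_2\Sigma F_2^\top$. We construct decreasing subspaces, starting from $\cE_0=\R^n$. Given $\cE_{j-1}$, consider the convex cone
\[
\{\cL(\Sigma):\Sigma\ge0,\ \range\Sigma\subset\cK(\cE_{j-1})\}
\]
of symmetric operators on $\cE_{j-1}$. Stop if $\cE_{j-1}=\{0\}$ or if this cone contains a negative definite operator. Otherwise, separate it from the open cone of negative definite operators. This gives a nonzero $H_j\ge0$, with range in $\cE_{j-1}$, such that $\tr(H_j\cL(ww^\top))\ge0$ for $w\in\cK(\cE_{j-1})$. Write $H_j=\pi_j^\top\pi_j$ with $\pi_j$ of full row rank. The last inequality becomes
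\begin{equation}\label{eq:sep}
|\pi_j(F_0-F_1)w|^2\le|\pi_j(F_0+F_1)w|^2+2|\pi_jF_2w|^2,\qquad w\in\cK(\cE_{j-1}).
\end{equation}
Set $\cE_j=\cE_{j-1}\cap\ker\pi_j$. The procedure stops at a subspace $\cE$, of codimension $d_0$, say. We prove (i)--(iii) with $(\cE,d_0)$ in place of $(\cV,d)$, and obtain $\cE=\cV$ along the way.

(i) We may assume $\cE\ne\{0\}$. Take $\Sigma$ from the stopping rule, and put $G=F_0\Sigma F_0^\top$. If $y\in\cE$ and $Gy=0$, then $\Sigma F_0^\top y=0$, so $\lan\cL(\Sigma)y,y\ran\ge0$ and $y=0$. Thus $G>0$ on $\cE$. The map $J=\Sigma F_0^\top G^\dagger$ sends $y\in\cE$ to a vector $(y,\Theta_0y)\in\cK(\cE)$. The matrix $\Sigma-JGJ^\top$ is positive semidefinite and annihilates $F_0^\top$. Hence, on $\cE$,
\[
(A+B\Theta_0)G+G(A+B\Theta_0)^\top+(C+D\Theta_0)G(C+D\Theta_0)^\top
=\cL(JGJ^\top)\le\cL(\Sigma)<0.
\]
This is the Lyapunov criterion for mean-square exponential stability. In particular, $\cE\subset\cV$ and $d_0\ge1$.

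(ii) Stack the $\pi_j$ into a matrix $\pi$. Their row spaces are mutually orthogonal, so $\pi$ is onto $\R^{d_0}$, with kernel $\cE$. By \eqref{eq:sep}, there is a block row $(L_1^{(jj)},L_2^{(jj)})$ of operator norm at most one such that
\[
\pi_j(F_0-F_1)-L_1^{(jj)}\pi_j(F_0+F_1)-\sqrt2\,L_2^{(jj)}\pi_jF_2
\]
vanishes on $\cK(\cE_{j-1})$. Suppose that the first $j-1$ block rows of \eqref{eq:form} are known. Then $\cK(\cE_{j-1})$ is the common kernel of the maps $\pi_l(F_0+F_1)$ and $\pi_lF_2$ with $l<j$. The displayed map factors through these maps, which gives the $j$th block row.

Now refine each diagonal block, using an orthonormal basis adapted to a maximal chain of common invariant subspaces. The new diagonal pairs are irreducible, and their block rows are still contractions. Each of them satisfies $\sum_iL_iHL_i^\top=\rho H$ for some $H>0$ and $\rho\in[0,1]$. The change of coordinates that replaces $L_i$ by $H^{-1/2}L_iH^{1/2}$ in each diagonal block produces a triangular pair.

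(iii) Let $\phi(t)=(1-t/\tau)^+$ and $\xi=\phi\pi Y$. With $\oerr:=\oa-L_1\ob_1-L_2\ob_2$, identity \eqref{eq:form} gives $\oerr\xi=-2^{-1/2}\dot\phi(I+L_1)\pi Y$. Therefore
\begin{equation}\label{eq:cut}
\|\oa\xi\|\le K\delta_\tau(w),\qquad\|\oerr\xi\|\le K\tau^{-1}\delta_\tau(w).
\end{equation}
Apply \eqref{eq:ito} at $t=0$ and \eqref{eq:gram} with $\eta=1/\tau$. This proves (iii) with exponent $2^{1-d_0}$. It also shows that $\cV\subset\ker\pi=\cE$. Hence $\cE=\cV$ and $d_0=d$.
\end{proof}

\subsection{Convergence of the inverse}

The constraint $w\in\cK(\cV)$ turns \eqref{eq:fluct} into a linear control system on $\cV$: write $Z=\Theta_0Y+z$ with $(0,z)\in\cK(\cV)$. This system is stabilizable by Lemma \ref{l:form}(i), and its running cost is positive definite. Such a problem has a positive definite solution of the algebraic Riccati equation, and the associated feedback is stabilizing; see \cite[Chapter 3]{SY20} or \cite[Lemma 3.2]{BJ}.

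Denote this solution by $P_\infty$ and the total feedback by $Z=\Theta^*Y$, both extended by zero on $\cV^\perp$. Thus $(y,\Theta^*y)\in\cK(\cV)$ for $y\in\cV$. In terms of the bilinear form
\[
\cB(w,w')=\lan Mw,w'\ran+\lan P_\infty F_0w,F_1w'\ran+\lan P_\infty F_1w,F_0w'\ran+\lan P_\infty F_2w,F_2w'\ran,
\]
the algebraic Riccati equation states that
\begin{equation}\label{eq:ARE}
\cB(w,w')=\lan\cR(P_\infty)(z-\Theta^*y),z'-\Theta^*y'\ran,\qquad
w=(y,z),\ w'=(y',z')\in\cK(\cV).
\end{equation}

\begin{theorem}\label{t:inverse}
Let {\rm(H1)} hold and $d\ge1$. Then
\[
P_\infty^\dagger\le P(\tau)^{-1}\le P_\infty^\dagger+K\tau^{-\gamma}I,\qquad\tau\ge1.
\]
\end{theorem}

\begin{proof}
Let $w$ solve \eqref{eq:fluct} on $[0,\tau]$. Take $\phi,\xi$ as in the preceding proof, and put $\epsilon=\tau^{-\gamma/2}\delta_\tau(w)$.

\emph{Step 1: testing against stable trajectories.} Let $\cZ\subset\cH$ be the span of the coordinates of all solutions of \eqref{eq:fluct} with $y\in\cV$ and feedback $\Theta^*$. This space is finite-dimensional and invariant under $\oa,\ob_1,\ob_2$. Let $\sP$ be the orthogonal projection onto $\cZ$. We show that
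\begin{equation}\label{eq:weak}
\|\sP(\phi\pi F_lw)\|\le K\epsilon,\qquad l=0,1,2.
\end{equation}
By \eqref{eq:ito}, $\oa$ is injective, hence bijective, on $\cZ$. Choose $\zeta\in\cZ^d$ with $\oa\zeta=\sP\oa\xi$. Applying \eqref{eq:ito} to $\xi-\zeta$ gives
\[
[\sP^\perp\oa\xi]-\sum_i[\sP^\perp\ob_i\xi]\ge\sum_i[\sP\ob_i\xi-\ob_i\zeta].
\]
The triple on the left has error $\sP^\perp\oerr\xi$. Hence \eqref{eq:gram} and \eqref{eq:cut} yield $\|\sP\ob_i\xi-\ob_i\zeta\|\le K\epsilon$, and so
\[
\|\oerr\zeta\|=\Big\|\sP\oerr\xi+\sum_iL_i(\sP\ob_i\xi-\ob_i\zeta)\Big\|\le K\epsilon.
\]
The map $\oerr$ is injective on $\cZ^d$. Indeed, if $\oerr\zeta'=0$, then \eqref{eq:ito} and \eqref{eq:gram} with $\eta\downarrow0$ give $\E|\zeta'(t)|^2=0$ for all $t$. Since $\cZ$ is finite-dimensional and independent of $\tau$, it follows that $\|\zeta\|\le K\epsilon$. Consequently $\sP\oa\xi$ and $\sP\ob_i\xi$ have norm at most $K\epsilon$. Now \eqref{eq:weak} follows from
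\[
\phi\pi F_0w=\frac{(\ob_1+\oa)\xi}{\sqrt2},\qquad
\phi\pi F_1w=\frac{(\ob_1-\oa)\xi}{\sqrt2}-\dot\phi\pi Y,\qquad
\phi\pi F_2w=\ob_2\xi.
\]

\emph{Step 2: duality.} Fix a unit vector $k\in\R^n$. Let $w^*=(Y^*,\Theta^*Y^*)$ solve \eqref{eq:fluct} from $y^*=P_\infty^\dagger k$. It decays exponentially in mean square, and $\|w^*\|_\infty^2=\lan P_\infty^\dagger k,k\ran$.

By \eqref{eq:ARE}, $\cB(w^*,\cdot)$ vanishes on $\cK(\cV)=\bigcap_l\ker\pi F_l$. Thus $\cB(w^*,w)=\sum_l\lan G_lY^*,\pi F_lw\ran$ for fixed matrices $G_l$. Since $G_lY^*\in\cZ^d$, \eqref{eq:weak} gives $|\E\int_0^\tau\phi\,\cB(w^*,w)dt|\le K\epsilon$. It\^o's formula for $\phi\lan P_\infty Y^*,Y\ran$ reads
\[
\lan P_\infty y^*,y\ran=\E\int_0^\tau\Big\{\phi\lan Mw^*,w\ran-\phi\,\cB(w^*,w)+\frac1\tau\lan P_\infty Y^*,Y\ran\Big\}dt.
\]
Replacing $\phi$ by $1$ in the first term costs at most $K\tau^{-1}\|w\|_\tau$, by the decay of $w^*$. Also $k-P_\infty y^*\in\cV^\perp$, so Lemma \ref{l:form}(iii) gives $|\lan k-P_\infty y^*,y\ran|\le K\epsilon$. Altogether,
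\[
\Big|\lan k,y\ran-\E\int_0^\tau\lan Mw^*,w\ran dt\Big|\le K\big(\epsilon+\tau^{-1}\|w\|_\tau\big).
\]
Put $\Delta=\|w-w^*\|_\tau$. Then $\delta_\tau(w)=\delta_\tau(w-w^*)\le K\Delta$ and $\|w\|_\tau\le\Delta+K$. Therefore
\[
2\lan k,y\ran-\|w\|_\tau^2\le\|w^*\|_\tau^2-\Delta^2+K\tau^{-\gamma/2}\Delta+K\tau^{-1}
\le\lan P_\infty^\dagger k,k\ran+K\tau^{-\gamma}.
\]
The supremum of the left side over all initial states and controls is $\lan P(\tau)^{-1}k,k\ran$. This proves the upper bound. The choice $w=w^*$ proves the lower bound.
\end{proof}

\section{Ergodic control problem}\label{s:ergodic}

\subsection{Reduction to the mean}

In \eqref{eq:split}, $w$ is centered and $g$ is deterministic. Completing the square by means of \eqref{eq:Ric} therefore gives
\begin{equation}\label{eq:reduce}
J_T(x;u)\ge\int_0^T\big\{\ell(\mu,v)+\lan P(T-t)g,g\ran\big\}dt,
\end{equation}
with equality exactly when $Z=-\cR(P(T-t))^{-1}\cS(P(T-t))Y$. Hence $V_T(x)$ is the value of the deterministic LQ problem on the right. Its weight $P(\tau)$ is unbounded, so we shall express its Hamiltonian through $P(\tau)^{-1}$.

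First note that (H2$'$) implies
\begin{equation}\label{eq:range}
\range\h C\subset\cW.
\end{equation}
To see this, set $b,\sigma,\h q,\h r$ to zero and use the feedback in (H2$'$). The left side of \eqref{eq:reduce} stays bounded as $T\to\infty$. By Lemma \ref{l:form}(iii), the continuous function $\pi g$ vanishes on $[0,1]$. At $t=0$ this says that $(\h C+\h D\bar\Theta)x\in\cV$ for every $x$.

For the rest of this section, assume (H1), (H2$'$) and (H3). We use the convention $P(\infty):=P_\infty$. Let $\pi_\cW$ be the orthogonal projection onto $\cW$, and for $\tau\in(0,\infty]$ define
\[
\Xi(\tau)=P(\tau)^\dagger+\h D\h R^{-1}\h D^\top,\qquad
\Upsilon(\tau)=\pi_\cW\,\Xi(\tau)^\dagger\,\pi_\cW.
\]
The range of $\Xi(\infty)$ is $\cW$. Theorem \ref{t:inverse} and the monotonicity of $P$ give $0\le\Upsilon(\tau)\le\Upsilon(\infty)$ for all $\tau>0$, and $\Upsilon(\tau)\ge\pi_\cW(\Xi(\infty)+K\tau^{-\gamma}I)^{-1}\pi_\cW$ for $\tau\ge1$. Hence
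\begin{equation}\label{eq:Ups}
\|\Upsilon(\tau)-\Upsilon(\infty)\|\le K(1+\tau)^{-\gamma}.
\end{equation}

For $x,\chi\in\R^n$ and a symmetric matrix $\Upsilon$, put
\begin{align*}
v_0&=-\h R^{-1}(\h Sx+\h B^\top\chi+\h r),\qquad g_0=\h Cx+\h Dv_0+\sigma,\\
v_\Upsilon(x,\chi)&=v_0-\h R^{-1}\h D^\top\Upsilon g_0,\\
h_\Upsilon(x,\chi)&=\ell(x,v_0)+2\lan\chi,\h Ax+\h Bv_0+b\ran+\lan\Upsilon g_0,g_0\ran.
\end{align*}
Direct differentiation gives
\begin{equation}\label{eq:grad}
\nabla_\chi h_\Upsilon=2(\h Ax+\h Bv_\Upsilon+b).
\end{equation}
By \eqref{eq:range} and (H3), $g_0\in\cW$. So $k=\Xi(\tau)^\dagger g_0$ solves $\Xi(\tau)k=g_0$, also for $\tau=\infty$. For $\Upsilon=\Upsilon(\tau)$, it follows that
\begin{equation}\label{eq:gstar}
v_\Upsilon=v_0-\h R^{-1}\h D^\top k,\qquad\h Cx+\h Dv_\Upsilon+\sigma=P(\tau)^\dagger k.
\end{equation}
Let $g=\h Cx+\h Dv+\sigma$ and $\h\cR(P)=\h R+\h D^\top P\h D$. Expanding around $v_\Upsilon$ with \eqref{eq:gstar}, we find
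\begin{equation}\label{eq:square}
\begin{aligned}
&\ell(x,v)+2\lan\chi,\h Ax+\h Bv+b\ran+\lan P(\tau)g,g\ran\\
&\qquad=h_\Upsilon(x,\chi)+\lan\h\cR(P(\tau))(v-v_\Upsilon),v-v_\Upsilon\ran.
\end{aligned}
\end{equation}
This holds for all $v$ when $\tau<\infty$, and for all $v$ with $g\in\cV$ when $\tau=\infty$.

\subsection{Convergence of coefficients}

Write $V_\tau(x)=\lan\Pi(\tau)x,x\ran+2\lan p(\tau),x\ran+\kappa(\tau)$. By \eqref{eq:square}, the Hamilton--Jacobi equation of the deterministic problem is
$\partial_\tau V_\tau(x)=h_{\Upsilon(\tau)}(x,\Pi(\tau)x+p(\tau))$.
Define polynomial maps $\bar\Theta,\theta,\cA$ by
\[
v_\Upsilon(x,\Pi x+p)=\bar\Theta(\Pi,\Upsilon)x+\theta(p,\Upsilon),\qquad\cA=\h A+\h B\bar\Theta.
\]
Comparing powers of $x$ and using \eqref{eq:grad}, we obtain
\begin{equation}\label{eq:ODE}
\dot\Pi=\cG(\Pi,\Upsilon),\qquad
\dot p=\cA(\Pi,\Upsilon)^\top p+f(\Pi,\Upsilon),\qquad
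\dot\kappa=h_\Upsilon(0,p).
\end{equation}
Here $\cG$ and $f$ are polynomial, and the derivative of $\cG$ with respect to $\Pi$ is $\Delta\mapsto\Delta\cA+\cA^\top\Delta$. We write $\bar\Theta(\tau),\theta(\tau),\cA(\tau)$ for the values along the solution. The optimal mean control on $[0,T]$ is $v=\bar\Theta(T-t)\mu+\theta(T-t)$.

\begin{lemma}\label{l:coeff}
Let {\rm(H1)}, {\rm(H2$'$)} and {\rm(H3)} hold, with $d\ge1$. The functions $\Pi,p,\bar\Theta,\theta,\dot\kappa$ have limits $\Pi_\infty,p_\infty,\bar\Theta^*,\theta^*,c_0$, and each differs from its limit by at most $K(1+\tau)^{-\gamma}$. The matrix $\cA^*=\h A+\h B\bar\Theta^*$ is Hurwitz, and
\begin{equation}\label{eq:Bellman}
h_{\Upsilon(\infty)}(x,\Pi_\infty x+p_\infty)=c_0,\qquad x\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
The form $\lan\Pi(\tau)x,x\ran$ is the value of Problem (MFLQ)$^\tau$ with $b,\sigma,\h q,\h r$ set to zero. It is positive definite and nondecreasing by (H1), and bounded by (H2$'$). Hence $\Pi(\tau)\to\Pi_\infty>0$. By \eqref{eq:Ups}, $\dot\Pi$ converges to $\cG(\Pi_\infty,\Upsilon(\infty))$, which must then vanish. The homogeneous version of \eqref{eq:square}, at $\tau=\infty$, $\chi=\Pi_\infty x$ and $v=v_\Upsilon$, gives
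\begin{equation}\label{eq:Lyap}
\Pi_\infty\cA^*+(\cA^*)^\top\Pi_\infty\le-K^{-1}I.
\end{equation}
So $\cA^*$ is Hurwitz.

We now use an elementary fact. Let $\mathcal M$ be Hurwitz, and suppose that
\[
|\dot z-\mathcal Mz|\le o(1)|z|+K(1+\tau)^{-\gamma}\qquad\text{as }\tau\to\infty.
\]
Then $|z|=O((1+\tau)^{-\gamma})$, by Gr\"onwall's inequality in a Lyapunov norm for $\mathcal M$. By \eqref{eq:Ups} and \eqref{eq:ODE}, this applies to $z=\Pi-\Pi_\infty$ with $\mathcal Mz=z\cA^*+(\cA^*)^\top z$. It then applies to $z=p-p_\infty$ with $\mathcal M=(\cA^*)^\top$, where $p_\infty$ solves $(\cA^*)^\top p_\infty+f(\Pi_\infty,\Upsilon(\infty))=0$. The other three functions are polynomials in $(\Pi,p,\Upsilon)$ and inherit the rate. Letting $\tau\to\infty$ in the Hamilton--Jacobi equation gives \eqref{eq:Bellman}.
\end{proof}

Integrating the estimate for $\dot\kappa$ yields
\begin{equation}\label{eq:value}
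|V_T(x)-c_0T|\le K\varrho(T),\qquad T\ge1.
\end{equation}
Here and below, $K$ may depend on $x$. Also, $J_T(x;\cdot)$ is quadratic and its first variation vanishes at $u_T$. Hence (H1) gives, for every control,
\begin{equation}\label{eq:convex}
\E\int_0^T\big(|X-X_T|^2+|u-u_T|^2\big)dt\le K\big(J_T(x;u)-V_T(x)\big).
\end{equation}

\subsection{Verification theorem}

\begin{theorem}\label{t:ergodic}
Let {\rm(H1)}, {\rm(H2$'$)} and {\rm(H3)} hold, with $d\ge1$. For every $x$, the feedback
\[
\bar u=\Theta^*(\bar X-\E[\bar X])+\bar\Theta^*\E[\bar X]+\theta^*
\]
gives the unique optimal control of Problem {\rm(EC)}. Moreover, $c=c_0$ and $J_T(x;\bar u)-c_0T\to U(x)$.
\end{theorem}

\begin{proof}
Call a control \emph{confined} if $w\in\cK(\cV)$ and $g\in\cV$ almost everywhere. For such a control, It\^o's formula, \eqref{eq:ARE}, \eqref{eq:square} and \eqref{eq:Bellman} give
\begin{equation}\label{eq:verif}
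J_T(x;u)-c_0T=\Psi(0)-\Psi(T)+I_T(u),
\end{equation}
where
\begin{align*}
\Psi&=\E\lan P_\infty Y,Y\ran+\lan\Pi_\infty\mu,\mu\ran+2\lan p_\infty,\mu\ran,\\
I_T(u)&=\E\int_0^T\Big\{\big|\cR(P_\infty)^{1/2}(Z-\Theta^*Y)\big|^2
+\big|\h\cR(P_\infty)^{1/2}(v-\bar\Theta^*\mu-\theta^*)\big|^2\Big\}dt.
\end{align*}
The control $\bar u$ is confined by \eqref{eq:gstar}, and $I_T(\bar u)=0$. The mean and the covariance of $\bar X$ converge, because $\cA^*$ is Hurwitz and $\Theta^*$ is stabilizing on $\cV$. So $J_T(x;\bar u)-c_0T$ has a finite limit. Since $J_T\ge V_T$, \eqref{eq:value} shows that $c=c_0$.

Now let $u$ satisfy $\limsup_T(J_T(x;u)-c_0T)<\infty$. Applying \eqref{eq:value} and \eqref{eq:convex} to both $u$ and $\bar u$, we get
\begin{equation}\label{eq:oT}
\E\int_0^T\big(|X-\bar X|^2+|u-\bar u|^2\big)dt=o(T).
\end{equation}
In particular, $\delta_T(w)^2=o(T)$.

We claim that $u$ is confined. Let $\pi^{(j)}$ be the block rows of $\pi$ in \eqref{eq:form}, and suppose that all rows before the $j$th annihilate $F_0w,F_1w,F_2w$ and $g$. Fix $t$, take $T>t$, and set $\phi(s)=(1-s/T)^+$ and $\xi=\phi\pi^{(j)}Y$. Apply \eqref{eq:first} to the $j$th diagonal pair and the triple
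\[
1_{[t,\infty)}\big(\oa\xi,\ \ob_1\xi,\ \phi\pi^{(j)}F_2w\big).
\]
Its error is at most $K\delta_T(w)/T$. The process $\ob_2\xi$ is the orthogonal sum of $\phi\pi^{(j)}F_2w$ and $\phi\pi^{(j)}g$, because $w$ is centered. So \eqref{eq:ito} shows that $N\ge0$, and we obtain
\[
\phi(t)^2\,\E|\pi^{(j)}Y(t)|^2+\int_t^T\phi^2|\pi^{(j)}g|^2ds\le K\frac{\delta_T(w)^2}{T}\longrightarrow0.
\]
Thus $\pi^{(j)}Y$ and $\pi^{(j)}g$ vanish. The drift and the diffusion coefficient of $\pi^{(j)}Y$ then vanish as well, and the claim follows by induction on $j$.

By \eqref{eq:oT}, $\Psi(T)$ is bounded along some sequence $T\to\infty$. Hence \eqref{eq:verif} forces $I_\infty(u)<\infty$. The mean and the fluctuation of $X-\bar X$ then solve exponentially stable linear equations with square-integrable forcing, so $\E|X(T)-\bar X(T)|^2\to0$. Consequently,
\[
J_T(x;u)-J_T(x;\bar u)\longrightarrow I_\infty(u)\ge0,
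\]
and the limit is zero only for $u=\bar u$.
\end{proof}

\section{Turnpike properties}\label{s:turnpike}

\begin{theorem}\label{t:turnpike}
Let {\rm(H1)} and {\rm(H2$'$)} hold, with $d\ge1$ and $\gamma=2^{1-d}$. For each $x\in\R^n$ there is $K>0$ such that the following statements hold for all $T\ge1$.

{\rm(i)} If {\rm(H3)} fails, then $V_T(x)\ge K^{-1}T^{1+\gamma}-KT$.

{\rm(ii)} If {\rm(H3)} holds, then $|V_T(x)-cT|\le K\varrho(T)$, and the optimal pairs of Problems {\rm(MFLQ)$^T$} and {\rm(EC)} starting from $x$ satisfy
\begin{gather}
0\le J_T(x;\bar u)-V_T(x)\le K\varrho(T),\label{eq:regret}\\
\E\int_0^T\big(|X_T-\bar X|^2+|u_T-\bar u|^2\big)dt\le K\varrho(T),\label{eq:integral}\\
\big|\E[X_T(t)-\bar X(t)]\big|+\big|\E[u_T(t)-\bar u(t)]\big|\le\frac{K}{(1+T-t)^\gamma},\qquad t\in[0,T].\label{eq:mean}
\end{gather}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:range}, $g(t)\in\sigma+\cW$ for every control. Hence $\operatorname{dist}(g(t),\cV)\ge\operatorname{dist}(\sigma,\cW)>0$. Since $\ell$ is bounded below, the estimate follows from \eqref{eq:reduce} and Lemma \ref{l:form}(iii).

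(ii) The bound on $V_T$ and \eqref{eq:regret} follow from \eqref{eq:value} and Theorem \ref{t:ergodic}. Then \eqref{eq:convex} gives \eqref{eq:integral}. Finally, let $z=\E[X_T-\bar X]$. Since $\E[\bar X]$ is bounded, Lemma \ref{l:coeff} gives
\[
\dot z(t)=\cA(T-t)z(t)+O\big((1+T-t)^{-\gamma}\big),\qquad z(0)=0.
\]
For some $\tau_0$, inequality \eqref{eq:Lyap} holds, with a larger $K$, for all $\cA(\tau)$ with $\tau\ge\tau_0$. On $(0,\tau_0]$, $\cA$ is bounded. So the transition matrix from $s$ to $t$ has norm at most $Ke^{-\lambda(t-s)}$, uniformly in $T$, and
\[
|z(t)|\le K\int_0^te^{-\lambda(t-s)}(1+T-s)^{-\gamma}ds\le K(1+T-t)^{-\gamma}.
\]
The estimate for the mean controls follows from their feedback forms and Lemma \ref{l:coeff}.
\end{proof}

\begin{remark}
\textit{Let $d\ge2$ and $\epsilon\in(0,1)$. By \eqref{eq:integral}, the mean-square distance between the two pairs is at most $K\epsilon^{-1}T^{-\gamma}$ outside a set of times of measure at most $\epsilon T$. In the example below, the mean-square distance between the states at time $aT$ has exact order $T^{-\gamma}$ for every $a\in(0,1)$.}
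\end{remark}

\section{An example attaining the rates}\label{s:example}

Let $m=n\ge1$, let $e_1,\dots,e_n$ be the standard basis, and take
\begin{equation}\label{eq:data}
\begin{gathered}
A=0,\quad\bar A=-I,\quad B=-\bar B=\operatorname{diag}(0,1,\dots,1),\quad
C=-\bar C=\sum_{k=1}^{n-1}e_ke_{k+1}^\top,\\
D=0,\quad\bar D=e_ne_1^\top,\quad b=0,\quad\sigma=e_n,\quad
J_T(x;u)=\E\int_0^T\big(|X|^2+|u|^2\big)dt.
\end{gathered}
\end{equation}
For every control, $\mu(t)=e^{-t}x$. With the convention $Y_{n+1}:=1+\E[u_1]$, the fluctuation satisfies
\begin{equation}\label{eq:chain}
dY_1=Y_2\,dW,\qquad dY_k=Z_k\,dt+Y_{k+1}\,dW,\quad2\le k\le n.
\end{equation}
Noise enters the last coordinate and moves along the chain to the first, where it stays forever. The controller can pay to cancel it at the source, or to damp it on the way.

\begin{theorem}\label{t:example}
The problem \eqref{eq:data} satisfies {\rm(H1)}, {\rm(H2$'$)} and {\rm(H3)}, with $d=n$ and $\gamma=2^{1-n}$. Its ergodic optimal pair is $\bar X(t)=e^{-t}x$, $\bar u=-e_1$, and $c=1$. Moreover:

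{\rm(i)} $\|P(\tau)^{-1}-P_\infty^\dagger\|\sim\tau^{-\gamma}$, and $\E[u_T(t)]-\bar u=\psi(T-t)e_1$ for a function with $\psi(\tau)\sim\tau^{-\gamma}$ as $\tau\to\infty$.

{\rm(ii)} As $T\to\infty$,
\[
J_T(x;\bar u)-V_T(x)=\E\int_0^T\big(|X_T-\bar X|^2+|u_T-\bar u|^2\big)dt\sim\varrho(T).
\]

{\rm(iii)} For every $a\in(0,1)$,
\[
\lim_{T\to\infty}T^\gamma\,\E\big[|X_T(aT)-\bar X(aT)|^2\big]=(1-a)^{-\gamma}-1.
\]

{\rm(iv)} Every $u\in\sU_{loc}$ satisfies $\liminf_{T\to\infty}(J_T(x;u)-V_T(x))/\varrho(T)\ge1$.

{\rm(v)} Let $\wt X$ be a process and $\epsilon$ a function tending to zero at infinity, both independent of $T$. If
\[
\E\big[|X_T(t)-\wt X(t)|^2\big]\le\epsilon(t)+\epsilon(T-t)\qquad\text{for all }0\le t\le T,
\]
then $\liminf_{t\to\infty}t^\gamma\epsilon(t)>0$.
\end{theorem}

\begin{proof}
Here $M=\h M=I$ and $\sigma=\h De_1$, so (H1) and (H3) hold. With $\sigma=0$ and $u=0$, the state is $e^{-t}x$, so (H2$'$) holds. The solution of \eqref{eq:Ric} is $P=\operatorname{diag}(P_1,\dots,P_n)$, where
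\[
P_1(\tau)=\tau,\qquad\dot P_k=1+P_{k-1}-P_k^2,\quad P_k(0)=0,\quad2\le k\le n.
\]
Each $P_k$ is nondecreasing. Suppose that $P_{k-1}\to\infty$ and that $\dot P_{k-1}$ is bounded. Then $P_k\to\infty$, since otherwise $\dot P_k\to\infty$. The equation
\begin{equation}\label{eq:second}
\ddot P_k=\dot P_{k-1}-2P_k\dot P_k
\end{equation}
then gives $\dot P_k\to0$, and therefore $P_k^2\sim P_{k-1}$. By induction,
\[
P_k(\tau)\sim\tau^{2^{1-k}},\qquad1\le k\le n,
\]
and all $\dot P_k$ are bounded. In particular, $\cV=\{0\}$ and $P_\infty=0$.

(i)--(ii) Put $\psi=1/(1+P_n)$. The integrand in \eqref{eq:reduce} is $|\mu|^2+|v|^2+P_n(T-t)(1+v_1)^2$. Its minimum is $|\mu|^2+1-\psi(T-t)$, attained at $v=(\psi(T-t)-1)e_1$. Theorem \ref{t:ergodic} now identifies the ergodic pair and $c$, and (i) follows. The regret equals $\int_0^T\psi\sim\varrho(T)$. Since $M=\h M=I$, \eqref{eq:convex} holds as an equality with $K=1$, which gives (ii).

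(iii) The optimal fluctuation control is $Z_1=0$ and $Z_k=-P_k(T-t)Y_k$ for $k\ge2$. So the variances $s_k=\E[Y_k^2]$ start from zero and solve
\begin{equation}\label{eq:var}
\dot s_1=s_2,\qquad\dot s_k=-2P_k(T-t)s_k+s_{k+1}\quad(2\le k\le n),\qquad s_{n+1}:=\psi(T-t)^2.
\end{equation}
When we differentiate $\sum_k\dot P_k(T-t)s_k(t)$ and use \eqref{eq:second}, every term cancels except $\dot P_n(T-t)\psi(T-t)^2=-\dot\psi(T-t)$. Hence
\begin{equation}\label{eq:conserved}
\sum_{k=1}^n\dot P_k(T-t)s_k(t)=\psi(T-t)-\psi(T).
\end{equation}
For large $T$ and $t\le aT$, we have $P_k(T-t)\ge1$ and $s_{n+1}\le KT^{-2\gamma}$. Downward induction in \eqref{eq:var} gives $s_k\le KT^{-2\gamma}$ on $[0,aT]$ for $k\ge2$. Since $\dot P_1=1$, \eqref{eq:conserved} yields
\[
\E\big[|X_T(aT)-\bar X(aT)|^2\big]=\sum_{k=1}^ns_k(aT)=\psi((1-a)T)-\psi(T)+O(T^{-2\gamma}),
\]
which proves (iii).

(iv) Suppose first that $Y_1\equiv0$ under $u$. Taking quadratic variations in \eqref{eq:chain} successively gives $Y\equiv0$ and $\E[u_1]=-1$ almost everywhere. Then $J_T(x;u)\ge J_T(x;\bar u)$, and (ii) applies. Otherwise, the martingale $Y_1$ has second moment bounded away from zero from some time on. So $\E\int_0^T|X-\bar X|^2dt$ grows at least linearly. By (ii), the same is true of $\E\int_0^T|X-X_T|^2dt$. Then \eqref{eq:convex} shows that $J_T(x;u)-V_T(x)$ grows at least linearly.

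(v) Fix $t$ and let $T\to\infty$. Since $\dot s_k\le s_{k+1}$ and $s_{n+1}\to0$ uniformly on $[0,t]$, we have $X_T(t)\to\bar X(t)$ in mean square. Thus $\E|\bar X(t)-\wt X(t)|^2\le\epsilon(t)$. Taking $T=2t$ gives $\E|X_{2t}(t)-\bar X(t)|^2\le6\epsilon(t)$, and (iii) completes the proof.
\end{proof}

\begin{remark}
\textit{If $\bar D$ is replaced by zero in \eqref{eq:data}, then {\rm(H1)} and {\rm(H2$'$)} still hold, {\rm(H3)} fails, and
\[
V_T(x)=\int_0^T\big(e^{-2t}|x|^2+P_n(t)\big)dt\sim\frac{T^{1+\gamma}}{1+\gamma}.
\]
So Theorem \ref{t:turnpike}(i) is sharp as well. Appending coordinates with $dX_k=-X_k\,dt$ changes neither $d$ nor these rates. Hence the rates in Theorems \ref{t:inverse} and \ref{t:turnpike} are optimal for every $n\ge d\ge1$, when the number of controls is unrestricted.}
\end{remark}

\end{document}
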